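\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Latent factor recovery by infoGAN for two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
InfoGAN is used because its latent code appears to find the factors that generated the data, but its existing generalization theory concerns only the value of the objective function. This paper proves that the code does find them. The data are an unknown nonlinear mixture of $k$ independent factors and any number of nuisance variables, in which the factors move the data at nearly constant speed, in directions nearly orthogonal to each other and to the nuisance. The recognition network has a factorized Gaussian output and a noisy input. Over all generators that reproduce the data, every near-maximizer of the variational information term approximately recovers the factors, one per code coordinate. The constant in this bound is free of dimension, and the permitted strength of the nuisance is sharp. Recovery persists for two-layer networks of any width trained on $n$ real and $m$ generated samples. The statistical error is of order $n^{-1/2}+m^{-1/2}$ and, for given weight bounds, logarithmic in the dimension.
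\end{abstract}

\section{Introduction}
InfoGAN \cite{Chen} gives the generator $G$ of a generative adversarial network \cite{Good} two inputs, a noise variable $z$ and a latent code $c$, and rewards it when $c$ can be read back from $G(z,c)$. In experiments, single coordinates of $c$ come to control factors such as rotation or width, although no labels are used. For data $X$ and a discriminator class $\mathcal D$, let
\[
\Delta(G)=\sup_{D\in\mathcal D}\big[\E D(X)-\E D(G(z,c))\big]
\]
be the neural net distance of \cite{Arora}. The ideal and the practical problems are
\begin{align}
&\min_G\ \Delta(G)-\lambda I(c;G(z,c)),\label{ideal}\\
&\min_{G,Q}\ d_I(G,Q),\qquad d_I(G,Q)=\Delta(G)-\lambda L_I(G,Q),\label{practical}
\end{align}
where $L_I$ is the lower bound on the mutual information given by a recognition model $Q$ \cite{BA}.

Generalization bounds for GANs compare the empirical and population objectives \cite{Arora,Zhang,Ji}. Hasan and Muia \cite{HM} took up this comparison for infoGAN with two-layer networks. They removed the latent code, and they left the lower-bound objective for future work. Once the code is restored, a larger question arises: \emph{does the code learned from a finite sample agree with the true factors on new data?}

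There are two obstacles. First, \eqref{ideal} is unchanged when $c$ is scrambled by a measure-preserving bijection, so it cannot identify the factors; compare \cite{HP,Loc}. Lin et al.\ \cite{Lin} therefore attributed the success of infoGAN to implementation choices, in particular the factorized Gaussian form of $Q$. To our knowledge, no recovery theorem for nonlinear generators has been derived from that observation. Second, a generator can fool a small discriminator while staying far from the data distribution \cite{Arora}. Since $Q$ is trained on generated samples only, it is not clear that $Q$ learns anything about real ones.

The closest identifiability results concern other methods. Horan et al.\ \cite{Horan} identify independent factors under locally isometric mixing. Buchholz and Sch\"olkopf \cite{BS} and Nelson et al.\ \cite{Nelson} allow approximate isometries, with constants that depend on the dimension. In these results the whole mixing is invertible and nearly isometric, the learned map is constrained or selected to be nearly isometric too, and the data distribution is known exactly. Reizinger et al.\ \cite{Reiz} showed that the variational gap of an autoencoder favours orthogonal Jacobians. Klindt et al.\ \cite{Klindt} use Hermite expansions and Dirichlet energy to recover all coordinates of a Gaussian latent vector, up to rotation, from paired views. Nuisance variables are treated in \cite{MZ} for predictive learning from a context.

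This paper overcomes both obstacles with one inequality, Theorem \ref{main}. The samples are unpaired, the factors may be Gaussian or not, and no isometry is imposed on the learned maps. The mixing may fold or collapse the nuisance, and the data may lie on a curved manifold that has no isometric chart. Some geometric condition on the factors is unavoidable \cite{HP,Loc}. Ours is adapted from \cite{Horan}, but applies only to the $k$ directions being learned. The results are arranged as follows.
\begin{itemize}
\item Section 2 sets out the objective function with its latent code, and the data model.
\item Section 3 bounds the distance from the code to the true factors by a difference of objective values, for arbitrary generators (Theorem \ref{main} and Corollary \ref{ident}). Theorem \ref{general} covers further factor distributions, including uniform ones.
\item Section 4 proves recovery from finite samples when the discriminator, generator and recognition model are two-layer networks (Theorem \ref{finite} and Corollary \ref{consistent}).
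\item Section 5 states the limits of these results.
\end{itemize}

\section{Objective Function with Latent Code}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Var W=\E|W-\E W|^2$, $h$ for differential entropy, and $\varphi_\Sigma$ for the centred Gaussian density with covariance $\Sigma$. The letter $K$ denotes absolute constants that may change from line to line.

Let $c$ and $z$ be independent and uniform on $(0,1)^k$ and $(0,1)^\ell$, with $k,\ell\ge1$. A generator is any measurable map for which $\tilde X=G(z,c)\in\R^p$ has a finite second moment. The recognition model sees $\tilde X+\sigma\xi$, where $\sigma>0$ and $\xi$ is an independent standard Gaussian vector (instance noise \cite{Son}). It has the form
\begin{equation}\label{Q}
Q(c\mid y)=\prod_{i=1}^k T_i'(c_i)\,\varphi_{\sigma^2}\big(T_i(c_i)-g_i(y)\big).
\end{equation}
Here $g:\R^p\to\R^k$ is measurable with at most linear growth. Each $T_i:(0,1)\to\R$ is locally absolutely continuous, with $T_i'>0$ almost everywhere, $T_i\in L^2$ and $\log T_i'\in L^1$. The maps $T_i$ let the learner choose the shape and scale of each code coordinate. A fixed product prior with the usual Gaussian output and learned constant variances is the case where $T_i$ is a multiple of the quantile function of the prior.

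The \emph{learned code} $C=(T_1(c_1),\dots,T_k(c_k))$ has independent coordinates and entropy $h(C)=\sum_i\int_0^1\log T_i'$. Since $h(c)=0$ and $Q(\cdot\mid y)$ has mass at most one, the lower bound on $I(c;\tilde X+\sigma\xi)$ is
\begin{equation}\label{LI}
L_I(G,Q)=\E\log Q(c\mid\tilde X+\sigma\xi)
=h(C)-\frac k2\log(2\pi\sigma^2)-\frac{\E|C-g(\tilde X+\sigma\xi)|^2}{2\sigma^2}.
\end{equation}
The \emph{learned encoder} $f$ and its noise sensitivity $J$ are
\[
f(x)=\E g(x+\sigma\xi),\qquad J(x)=\sigma^{-2}\Var g(x+\sigma\xi).
\]
The function $f$ is smooth, with $\nabla f(x)=\sigma^{-1}\E[g(x+\sigma\xi)\xi^\top]$. Conditioning on $(z,c)$ and Bessel's inequality give
\begin{equation}\label{split}
\E|C-g(\tilde X+\sigma\xi)|^2=\E|C-f(\tilde X)|^2+\sigma^2\E J(\tilde X),\qquad |\nabla f|^2\le J.
\end{equation}

The data are $X=F(S,N)$, with factors $S\in\R^k$ and nuisance $N\in\R^r$, both of finite second moment. We use three assumptions.
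\begin{itemize}
\item[(A1)] $F:\R^{k+r}\to\R^p$ is $1$-Lipschitz. The nuisance is independent of $S$, has a density, and satisfies the Poincar\'e inequality $\Var u(N)\le\nu\,\E|\nabla u(N)|^2$ for locally Lipschitz $u$. If $r=0$, put $\nu=0$.
\item[(A2)] $S=U+\sqrt w\,Z$ with $w>\nu$, where $Z$ is standard Gaussian and $U,Z,N$ are independent. For some $\gamma\in(0,1]$ and all square integrable $u(S)$, we have $\gamma\Var u(S)\le\E\Var(u(S)\mid U)$.
\item[(A3)] The coordinates of $S$ are independent and have distinct standard deviations.
\end{itemize}
Let $\Lambda$ be the diagonal matrix of these standard deviations, $\varsigma$ the largest, and $\beta$ the smallest gap between two of them ($\beta=\infty$ if $k=1$). Put
\[
\kappa=\min\Big\{\frac12,\,1-\frac\nu w\Big\},\qquad
K_0=\frac{4000\,(1+\varsigma^2/\beta^2)}{\kappa\gamma^2},\qquad
L^*=h(S)-\frac k2\log(2\pi e\sigma^2).
\]
The recovery error of a random vector $W$ is
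\[
\err(W)=\min_\Pi\Var(W-\Pi S),
\]
where $\Pi$ ranges over signed permutation matrices.

So far $F$ could erase the factors. A \emph{decoder with distortion $\eta$} is a Lipschitz map $\psi:\R^p\to\R^k$, with any Lipschitz constant, that is almost surely differentiable at $X$ and satisfies
\[
\psi(X)=S,\qquad \E|\nabla\psi(X)|^2=k+\eta .
\]
The learner knows neither $F$, nor $\psi$, nor the laws of $S$ and $N$.

\begin{remark}
In (A2), the best value of $1-\gamma$ is the squared maximal correlation of $S$ and $U$. For Gaussian factors, $\gamma=w/\varsigma^2$. Every bounded $U$ gives $\gamma>0$, because the laws of $S$ given $U$ then share a common component. So skewed and multimodal factors are allowed. If $U$ has independent coordinates, $\gamma$ is the least of their constants \cite{Wit}. Likewise, $\nu$ does not accumulate over independent nuisance variables, so the nuisance may carry almost all of the variance of $X$.
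\end{remark}

\begin{remark}
Zero distortion does not force $F$ to be an isometry. Let $k=1$, $\varrho(s)=(2+\sin s)/3$ and $\zeta'=(1-\varrho'^2)^{1/2}$. For any $1$-Lipschitz map $e$ from $\R^r$ to a unit sphere, the map $F(s,t)=(\varrho(s)e(t),\zeta(s))$ is $1$-Lipschitz. It takes values in a curved hypersurface of revolution and need not be injective. The $s$-coordinate of the nearest point of that hypersurface, extended from a thin tube around it, is a decoder with $\eta=0$. Products give examples for all $k$.
\end{remark}

\section{Bound of Recovery Error by the Objective Function Difference}
For a function $u$ on $\R^p$, write $\Gamma(u)=\E u(\tilde X)-\E u(X)$. The next theorem says that a large value of $L_I$ has only two explanations. Either the encoder has found the factors, or one explicit function tells generated data from real data.

\begin{theorem}\label{main}
Assume (A1) and (A2). For every $g$ there are an orthogonal matrix $O$ and a density
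\begin{equation}\label{q}
q(y)=\E\,\varphi_{\Sigma(U)}(y-a(U)),\qquad a(U)=\E[f(X)\mid U],\qquad \tfrac45wI\preceq\Sigma(U)\preceq\tfrac43wI,
\end{equation}
such that, with $D_g=-\log (q\circ f)-J/2$, all $G$ and $T$ satisfy
\begin{equation}\label{master}
\frac{\kappa\gamma^2}{18w}\Var\big(f(X)-OS\big)+\frac{\E|C-f(\tilde X)|^2}{4\sigma^2}
\le L^*-L_I(G,Q)+\frac{5k\sigma^2}{4w}+\Gamma(D_g).
\end{equation}
\end{theorem}

\begin{proof}
The functions $f$ and $\nabla f$ grow at most linearly, while $J$ and $\log q$ grow at most quadratically. Hence all expectations below are finite.

\emph{Step 1: linearization given $U$.} Put
\[
\Phi=f(F(S,N)),\qquad M(s)=\E f(F(s,N)),\qquad A=\E[\nabla M(S)\mid U],\qquad B=(AA^\top)^{1/2},
\]
\[
R_0=\E|B-I|^2,\qquad R_1=\E|\nabla M(S)-A|^2,\qquad R_2=\E|\nabla_N\Phi|^2 .
\]
Since $F$ is $1$-Lipschitz, \eqref{split} and Jensen's inequality give
\begin{equation}\label{energy}
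\E J(X)\ge\E|\nabla M(S)|^2+R_2=\E|A|^2+R_1+R_2 .
\end{equation}
Let $\rho=\Phi-a-\sqrt w\,AZ$, where $a=a(U)$. Gaussian integration by parts shows that $\E[\rho\mid U]=0$ and $\E[\rho Z^\top\mid U]=0$. Split $\rho$ into the orthogonal parts $\Phi-M(S)$ and $M(S)-a-\sqrt w\,AZ$. The first has second moment at most $\nu R_2$, by (A1). Given $U$, the second is a function of $Z$ with gradient $\sqrt w(\nabla M(S)-A)$ and with no Hermite components of degree $0$ or $1$. Its second moment is therefore at most $wR_1/2$. Thus
\begin{equation}\label{resid}
\E|\rho|^2\le(1-\kappa)\,w\,(R_1+R_2).
\end{equation}

\emph{Step 2: the density $q$.} Define
\[
P=I+\frac\kappa2(I-B)(I+B)^{-1},\qquad \Sigma=\Sigma(U)=wP^{-1}.
\]
An eigenvalue $t\ge0$ of $B$ gives the eigenvalue $1+x$ of $P$, where $x=\frac\kappa2\frac{1-t}{1+t}$. As $|x|\le\kappa/2\le1/4$, the bounds in \eqref{q} hold. Also $-\log(1+x)\le-x+x^2$, so
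\[
-\log(1+x)+(1+x)t^2\le t^2+x(t^2-1)+x^2\le t^2-\frac{3\kappa}8(1-t)^2 .
\]
Expand $\Phi-a=\sqrt w\,AZ+\rho$ in the Gaussian exponent. The cross term vanishes because $P$ and $A$ depend only on $U$. Using \eqref{energy}, \eqref{resid} and $(1+\kappa/2)(1-\kappa)\le1-\kappa/2$, we get
\begin{align}
-2\,\E\log\varphi_\Sigma(\Phi-a)
&=k\log(2\pi w)+\E\big[-\log\det P+\tr(PB^2)\big]+w^{-1}\E[\rho^\top P\rho]\notag\\
&\le k\log(2\pi w)+\E J(X)-\frac\kappa3(R_0+R_1+R_2).\label{cost}
\end{align}
Let $p_S$ be the density of $S$. By Bayes' formula, for all $y$ and $s$,
\[
q(y)=\E\Big[\varphi_\Sigma(y-a)\,\frac{p_S(s)}{\varphi_{wI}(s-U)}\;\Big|\;S=s\Big].
\]
Apply Jensen's inequality to $-\log$. Given $S$, the variable $U$ is independent of $N$, so we may substitute $y=\Phi$ and average. This gives
\[
-\E\log q(\Phi)\le-\E\log\varphi_\Sigma(\Phi-a)+h(S)-\frac k2\log(2\pi ew).
\]
Together with \eqref{cost},
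\begin{equation}\label{real}
\E D_g(X)\le h(S)-\frac k2-\frac\kappa6(R_0+R_1+R_2).
\end{equation}

\emph{Step 3: a single rotation.} Let $\bar A=\E A$, and let $O$ be an orthogonal matrix nearest to $\bar A$. Applying (A2) to the entries of $\nabla M$ gives
\[
\E|A-\bar A|^2\le\E|\nabla M(S)-\bar A|^2\le R_1/\gamma .
\]
By polar decomposition, $A$ is within $|B-I|$ of an orthogonal matrix. Hence $|\bar A-O|^2\le2R_0+2R_1/\gamma$, and so $\E|\nabla M(S)-O|^2\le2R_0+3R_1/\gamma$. By (A2) and the Gaussian Poincar\'e inequality, $S$ has Poincar\'e constant at most $w/\gamma$. Therefore
\begin{equation}\label{rigid}
\Var(\Phi-OS)\le\nu R_2+\frac w\gamma\Big(2R_0+\frac{3R_1}\gamma\Big)\le\frac{3w}{\gamma^2}(R_0+R_1+R_2).
\end{equation}

\emph{Step 4: the generator.} For $y,y'\in\R^k$, the Cauchy--Schwarz inequality in an eigenbasis of $\Sigma$ gives
\[
(y'-a)^\top(\Sigma+2\sigma^2I)^{-1}(y'-a)\le(y-a)^\top\Sigma^{-1}(y-a)+\frac{|y'-y|^2}{2\sigma^2}.
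\]
Moreover $\det(\Sigma+2\sigma^2I)\le e^{5k\sigma^2/(2w)}\det\Sigma$. So the density $\tilde q=q*\varphi_{2\sigma^2I}$ satisfies
\[
-\log\tilde q(y')\le-\log q(y)+\frac{|y'-y|^2}{4\sigma^2}+\frac{5k\sigma^2}{4w}.
\]
Take $y'=C$ and $y=f(\tilde X)$, and use $h(C)\le-\E\log\tilde q(C)$. By \eqref{LI} and \eqref{split},
\[
L_I(G,Q)\le\E D_g(\tilde X)-\frac k2\log(2\pi\sigma^2)+\frac{5k\sigma^2}{4w}-\frac{\E|C-f(\tilde X)|^2}{4\sigma^2}.
\]
Write $\E D_g(\tilde X)=\E D_g(X)+\Gamma(D_g)$, and apply \eqref{real} and \eqref{rigid}.
\end{proof}

The independence of the code removes the rotation. We use two known inequalities for random vectors $W,W'$ in $\R^k$. Writing $H_W=(\Cov W)^{1/2}$ and $\|\cdot\|_{\rm tr}$ for the trace norm, they are
\begin{equation}\label{roots}
|H_W-H_{W'}|^2\le2\Var(W-W'),\qquad |H_W-H_{W'}|^2\le\|\Cov W-\Cov W'\|_{\rm tr}.
\end{equation}
The first is the Araki--Yamagami inequality \cite{AY}, applied to the operators $t\mapsto t\cdot(W-\E W)$ and $t\mapsto t\cdot(W'-\E W')$ from $\R^k$ to $L^2$. The second is the Powers--St\o rmer inequality \cite{PS}.

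\begin{lemma}\label{perm}
Assume (A3). If $H$ is diagonal and $O$ is orthogonal, then $\err(OS)\le16(\varsigma/\beta)^2|H-H_{OS}|^2$.
\end{lemma}

\begin{proof}
Since $H_{OS}=O\Lambda O^\top$, we have $|H-H_{OS}|^2=\sum_{i,j}O_{ij}^2(H_{ii}-\Lambda_{jj})^2$. Let $j(i)$ minimize $|H_{ii}-\Lambda_{jj}|$. Every other $j$ has $|H_{ii}-\Lambda_{jj}|\ge\beta/2$, so
\[
\sum_i\big(1-O_{i,j(i)}^2\big)\le4\beta^{-2}|H-H_{OS}|^2 .
\]
The map $i\mapsto j(i)$ is injective on the rows with $O_{i,j(i)}^2>1/2$. Extend it from those rows to a permutation, and choose signs that agree with the corresponding entries of $O$. For the resulting $\Pi$, row $i$ of $O-\Pi$ has squared length $2(1-|O_{i,j(i)}|)$ on those rows and at most $2$ on the others. In both cases this is at most $4(1-O_{i,j(i)}^2)$. Finally, $\Var(OS-\Pi S)\le\varsigma^2|O-\Pi|^2$.
\end{proof}

Call $G$ \emph{exact} if $\tilde X$ has the law of $X$. In that case we couple the variables so that $\tilde X=X$. If there is a decoder, then $S=\psi(G(z,c))$ is simply the vector of true factors of the generated sample.

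\begin{corollary}\label{ident}
Assume (A1)--(A3) and $\sigma^2\le w$. Every exact $G$ and every $Q$ satisfy
\[
\err(C)\le K_0\Big[w\big(L^*-L_I(G,Q)\big)+\tfrac54k\sigma^2\Big].
\]
Suppose there is a decoder with distortion $\eta$, and for each $\sigma$ let $(G,Q)$ maximize $L_I$ to within $\epsilon$ over exact generators and all recognition models. Then
\[
\limsup_{\sigma\to0}\err(C)\le K_0w\,(\eta/2+\epsilon).
\]
\end{corollary}

\begin{proof}
Let $\mathcal B$ be the expression in square brackets. Since $\Gamma(D_g)=0$, \eqref{master} gives $\Var(C-OS)\le36\mathcal B/(\kappa\gamma^2)$. The matrix $H_C$ is diagonal. The first claim follows from Lemma \ref{perm}, \eqref{roots}, and $\err(C)\le2\Var(C-OS)+2\err(OS)$.

For the second claim, let $T_i^*$ be the quantile function of $S_i$, and realize $N$ as a measurable function of $z$. Put $G^*(z,c)=F(T^*(c),N(z))$ and $g^*=\psi$. By dominated convergence, as $\sigma\to0$,
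\begin{equation}\label{truth}
L^*-L_I(G^*,Q^*)=\frac{\E|\psi(X+\sigma\xi)-\psi(X)|^2}{2\sigma^2}-\frac k2\longrightarrow\frac\eta2 .
\end{equation}
Compare $(G,Q)$ with this pair and use the first claim.
\end{proof}

\begin{remark}
The threshold $\nu<w$ is sharp. Let $F$ be the identity on $\R^{k+1}$. Let $S$ be Gaussian with smallest variance $w$, and let $N$ be Gaussian with a variance $\nu>w$ that differs from those of $S$. Apply Corollary \ref{ident} with $N$ and the weakest factor exchanged. It shows that, as $\sigma\to0$, the maximizers encode $N$ and lose that factor.
\end{remark}

Assumption (A2) excludes bounded factors. It can be dropped, without a rate, when the nuisance is absent or small.

\begin{theorem}\label{general}
Let $S$ have independent coordinates, no two of which are Gaussian with the same variance. Suppose $S$ has finite entropy, a finite Poincar\'e constant, and a density that is continuous and positive on an open box $\Omega$, possibly unbounded, and zero elsewhere. Let $X_j=F_j(S,N_j)$ satisfy (A1) with $\nu_j\to0$, and let $\sigma_j\to0$. If $G_j$ is exact for $X_j$ and $\limsup_j\,[L^*-L_I(G_j,Q_j)]\le0$ at the noise levels $\sigma_j$, then the learned codes $C_j$ satisfy
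\[
\min_\Pi\E\big|C_j-\E C_j-\Pi(S-\E S)\big|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
It suffices to prove the conclusion along a subsequence of any given subsequence. Shifting $T$ and $g$ together, we may assume $\E C_j=0$. Put $e_j=\sigma_j^{-2}\E|C_j-g_j(X_j+\sigma_j\xi)|^2$, so that
\[
L_I(G_j,Q_j)-L^*=h(C_j)-h(S)-(e_j-k)/2 .
\]
Define $M_j$ as in Step 1 above. By \eqref{split} and (A1),
\[
\E|\nabla M_j(S)|^2\le e_j,\qquad \E|C_j-M_j(S)|^2\le2(\sigma_j^2+\nu_j)e_j .
\]
The Poincar\'e inequality gives $\Var C_j=O(e_j)$, so $h(C_j)\le\frac k2\log e_j+O(1)$. Hence $e_j$ is bounded. By Rellich's theorem, a subsequence of $M_j$ converges to some $M$, almost everywhere and weakly in $H^1_{\rm loc}(\Omega)$. Then $\E|C_j-M(S)|\to0$ and $\E|\nabla M(S)|^2\le\liminf e_j$. Entropy is upper semicontinuous under weak convergence with bounded second moments. So $M(S)$ has a density $p_M$, and
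\begin{equation}\label{limit}
h(M(S))\ge h(S)+\tfrac12\big(\E|\nabla M(S)|^2-k\big).
\end{equation}

After deleting a null set, $\Omega$ is a countable union of sets on which $M$ is Lipschitz, so the area formula applies \cite{EG}. The set where $\det\nabla M=0$ has a null image, and is itself null because $M(S)$ has a density. Delete it as well. Then $p_M(y)=\sum_{M(s)=y}p_S(s)/|\det\nabla M(s)|$, and almost everywhere
\[
-\log p_M(M(s))\le-\log p_S(s)+\log|\det\nabla M(s)|\le-\log p_S(s)+\tfrac12\big(|\nabla M(s)|^2-k\big).
\]
By \eqref{limit}, both inequalities are equalities almost everywhere. Thus $M$ is injective off a null set and $\nabla M$ is orthogonal almost everywhere. In particular, $M$ has a $1$-Lipschitz version, which preserves volume.

We finish with the standard rigidity argument for such maps. A ball in $\Omega$ with centre $s$ is mapped, up to a null set, onto the ball of equal radius with centre $M(s)$. For nearby $s,s'$, the images of the balls of radius $|s-s'|/2$ overlap in a null set, so $|M(s)-M(s')|\ge|s-s'|$. Hence $M$ preserves distances locally, and $M(s)=O(s-\E S)$ with $O$ orthogonal.

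The coordinates of $OS$ are independent, since those of $C_j$ are. By the Darmois--Skitovich theorem \cite{Comon}, each non-Gaussian factor occurs in only one of them. The remaining orthogonal block of $O$ maps a diagonal covariance with distinct entries to a diagonal one. So $O$ is a signed permutation.
\end{proof}

\begin{remark}
Suppose $r=0$, the mixing is fixed, and there is a decoder with $\eta=0$. By \eqref{truth}, every sequence of asymptotic maximizers over exact generators then satisfies the hypothesis. This covers uniform factors, even with equal variances.
\end{remark}

\section{Application in a Two-Layer Network}
A generator trained on a finite sample is not exact, so $\Gamma(D_g)$ must be controlled. The function $D_g$ is a nonlinear function of a network output, and is deeper than the discriminator. We show that a two-layer discriminator still controls it, with no dependence on the dimension of the data.

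\subsection{Formation of the Networks}
Assume $X\in[0,1]^p$ and $\sigma^2\le\min\{1,w\}$. Let $\chi(t)=\min\{\max\{t,0\},1\}$, a non-decreasing $1$-Lipschitz activation. For $V\ge1$, let $\mathcal F(V)$ consist of the networks
\[
x\mapsto b_0+\sum_{j=1}^l b_j\,\chi(v_j\cdot x+v_{j0}),\qquad l\in\mathbb N,\quad\sum_{j=0}^l|b_j|\le V,\quad|v_j|_1+|v_{j0}|\le V,
\]
with the input dimension given by the context. The classes are as follows.
\begin{itemize}
\item The discriminator class is $\mathcal D=\mathcal F(1)$, so $0\le\Delta(G)\le1$.
\item Each coordinate of $G$ is $\chi\circ u$ with $u\in\mathcal F(V_G)$, so $\tilde X\in[0,1]^p$.
\item Each $g_i$ and $T_i$ lies in $\mathcal F(V)$, and $T_i$ is strictly increasing on $(0,1)$.
\end{itemize}
The empirical objective $\hat d_I$ replaces the expectations in $\Delta$ and in the last term of \eqref{LI} by averages over $n$ independent copies of $X$ and $m$ independent copies of $(z,c,\xi)$. The entropy $h(C)$ is computed exactly from the slopes of the $T_i$. Put $d=p+k+\ell+1$.

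\subsection{Bounds for the Network Classes}
\begin{lemma}\label{rad}
If $\lambda\le\sigma^2/(kV^3)$, then with probability at least $1-\delta$,
\[
\sup_{G,Q}|\hat d_I(G,Q)-d_I(G,Q)|\le\epsilon_{n,m}:=K\sqrt{\log(d/\delta)}\,\Big(\frac1{\sqrt n}+\frac{V_G^2}{\sqrt m}\Big).
\]
\end{lemma}

\begin{proof}
This is the usual layer-by-layer argument. Let $\mathcal R_m(\mathcal H)=\E\sup_{u\in\mathcal H}|m^{-1}\sum_j\tau_ju(Y_j)|$, where the $Y_j$ are the samples and the $\tau_j$ are independent random signs. By the sub-Gaussian maximal inequality, the coordinates of $(1,z,c,\sigma\xi)$ form a class of complexity at most $r_m=\sqrt{2\log(2d)/m}$. Linear combinations of $\ell_1$ norm at most $V$ multiply the complexity by at most $V$. Composition with an $L$-Lipschitz function that vanishes at zero multiplies it by at most $2L$ \cite[Theorem 4.12]{LT}.

Hence the class of all generator coordinates, and the class of all $D\circ G$, have complexity at most $KV_G^2r_m$. The functions $T_i(c_i)-g_i(G(z,c)+\sigma\xi)$ are bounded by $2V$ and have complexity at most $KV^2V_G^2r_m$. Their squares therefore have complexity at most $KV^3V_G^2r_m$. On the real data, $\mathcal R_n(\mathcal D)\le Kr_n$ in the same way. Apply symmetrization and McDiarmid's inequality to the three averages in $\hat d_I$. The last is a sum of $k$ squares with weight $\lambda/(2\sigma^2)\le1/(2kV^3)$.
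\end{proof}

\begin{lemma}\label{transfer}
Assume (A1) and (A2). There are $K_1\ge1$ and $\theta\in(0,1)$, depending only on $k,V,w$, such that all $G$ and $Q$ in the above classes satisfy
\[
w\,|\Gamma(D_g)|+\|\Cov f(\tilde X)-\Cov f(X)\|_{\rm tr}\le K_1\sigma^{-2}\Delta(G)^\theta .
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(G)$. We use a fractional version of Barron's Fourier norm \cite{Barron}:
\[
\|u\|=\inf\Big\{\sum_j|b_j|(1+|\omega_j|_1)^{1/4}\;:\;u(x)=\sum_jb_je^{\mathrm i\omega_j\cdot x}\text{ on }[0,1]^p\Big\}.
\]
It satisfies $\|1\|=1$ and $\|uu'\|\le\|u\|\|u'\|$.

\emph{Step 1: the discriminator controls this norm.} Let $\omega=Lv$ with $|v|_1=1$ and $L\ge0$, and put $t=v\cdot x\in[-1,1]$. Taylor's formula reads
\[
e^{\mathrm iLt}=e^{-\mathrm iL}+\mathrm iLe^{-\mathrm iL}(t+1)_+-L^2\int_{-1}^1e^{\mathrm iLb}(t-b)_+\,db .
\]
For $|b|\le1$, the function $(t-b)_+=2\chi((t-b)/2)$ is twice a discriminator. Hence $|\Gamma(e^{\mathrm i\omega\cdot x})|\le4\min\{1,\Delta(1+L)^2\}$, which implies
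\begin{equation}\label{alg}
|\Gamma(u)|\le4\Delta^{1/8}\|u\| .
\end{equation}

\emph{Step 2: the recognition network has bounded norm.} Let $\tilde\chi:\R\to[0,1]$ be $1$-Lipschitz and let $|v|_1\le V$. By reflection, $t\mapsto\tilde\chi(Vt)$ extends from $[-1,1]$ to a $V$-Lipschitz function of period $4$. Its Fourier coefficients satisfy $\sum_j(1+j^2)|b_j|^2\le KV^2$. Substituting $t=v\cdot x/V$ and using the Cauchy--Schwarz inequality gives $\|\tilde\chi(v\cdot x)\|\le KV$. This applies to shifts of $\chi$ and to their Gaussian averages. So
\[
\|g_i(\cdot+y)\|\le KV^2\quad\text{for all }y\in\R^p,\qquad\|f_i\|\le KV^2 .
\]
Since $\sigma^2J(x)=\E|g(x+\sigma\xi)|^2-|f(x)|^2$ and $|f_i|\le V$, \eqref{alg} yields
\begin{equation}\label{quad}
|\Gamma(J)|\le KkV^4\sigma^{-2}\Delta^{1/8},\qquad
\|\Cov f(\tilde X)-\Cov f(X)\|_{\rm tr}\le Kk^2V^4\Delta^{1/8}.
\end{equation}

\emph{Step 3: the function $\log q$ is analytic.} Put $\Theta=kV^2\max\{1,1/w\}$. The means in \eqref{q} lie in $[-V,V]^k$. Consider complex $y$ with $|\mathrm{Re}\,y_i|\le2V$ and $|\mathrm{Im}\,y_i|\le V/(4\Theta)$ for all $i$. The exponent $-\frac12(y-a)^\top\Sigma^{-1}(y-a)$ has imaginary part of modulus at most
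\[
\frac5{4w}\cdot3V\sqrt k\cdot\frac{V\sqrt k}{4\Theta}<1,
\]
and real part of modulus at most $6\Theta$. Every term of the mixture $q(y)$ thus has argument in $[-1,1]$, so its real part is at least $\cos1$ times its modulus. Also $|\log\det(\Sigma/w)|\le k$. It follows that $\Psi=\log((2\pi w)^{k/2}q)$ is holomorphic on this region, with $|\Psi|\le K\Theta$.

The region contains the product of the Bernstein ellipses for $[-V,V]$ with parameter $e^{1/(5\Theta)}$. Let $\mathrm{Ch}_j$ be the Chebyshev polynomials. Cauchy's estimate for Chebyshev coefficients \cite[Theorem 8.1]{Tref}, applied in each variable, gives
\[
\Psi\circ f=\sum_{\alpha\in\mathbb N_0^k}b_\alpha u_\alpha,\qquad
u_\alpha=\prod_i\mathrm{Ch}_{\alpha_i}(f_i/V),\qquad
|b_\alpha|\le2^kK\Theta\,e^{-|\alpha|_1/(5\Theta)} .
\]
We have $|u_\alpha|\le1$. Step 2 and the recurrence $\mathrm{Ch}_{j+1}(t)=2t\,\mathrm{Ch}_j(t)-\mathrm{Ch}_{j-1}(t)$ give $\|u_\alpha\|\le(K'V)^{|\alpha|_1}$ for an absolute constant $K'\ge3$. Put $\theta=1/(80\,\Theta\log(K'V))$. By \eqref{alg} and $\min\{1,x\}\le x^{8\theta}$,
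\[
|\Gamma(u_\alpha)|\le4\min\big\{1,\Delta^{1/8}(K'V)^{|\alpha|_1}\big\}\le4\Delta^\theta e^{|\alpha|_1/(10\Theta)} .
\]
Summing the geometric series gives $|\Gamma(\log (q\circ f))|\le(K\Theta)^{k+1}\Delta^\theta$. Combine this with \eqref{quad}, using $\Delta\le1$, $\sigma\le1$ and $\theta\le1/8$.
\end{proof}

\subsection{Recovery from Finite Samples}
Define
\[
\lambda_0=\min\Big\{\frac12\Big(\frac{\sigma^4}{K_1}\Big)^{1/\theta},\ \frac{\sigma^2}{kV^3}\Big\},\qquad
\epsilon_{\rm app}=\inf_{G,Q}\Big[L^*-L_I(G,Q)+\frac{\Delta(G)}\lambda\Big],
\]
where the infimum is over the network classes. The number $\lambda_0$ depends only on $k,V,w,\sigma$. The approximation error $\epsilon_{\rm app}$ is bounded in Corollary \ref{consistent}.

\begin{theorem}\label{finite}
Assume (A1)--(A3) and the setting of Section 4.1, and let $0<\lambda\le\lambda_0$. With probability at least $1-\delta$, every pair $(G,Q)$ that minimizes $\hat d_I$ to within $\epsilon_{\rm opt}$ satisfies
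\[
\err\big(f(X)\big)\le K_0\mathcal B,\qquad
\E\big|C-f(G(z,c))\big|^2\le\frac{4\sigma^2}w\mathcal B,\qquad
\Delta(G)\le\frac{2\lambda}w\mathcal B,
\]
where $X$ and $(z,c)$ are fresh samples and
\[
\mathcal B=3k\sigma^2+w\Big(\epsilon_{\rm app}+\frac{2\epsilon_{n,m}+\epsilon_{\rm opt}}\lambda\Big).
\]
\end{theorem}

\begin{proof}
Write $\Delta=\Delta(G)$. On the event of Lemma \ref{rad},
\begin{equation}\label{erm}
L^*-L_I(G,Q)+\frac\Delta\lambda\le\epsilon_{\rm app}+\frac{2\epsilon_{n,m}+\epsilon_{\rm opt}}\lambda .
\end{equation}
Let $\Delta_0=(\sigma^4/K_1)^{1/\theta}\ge2\lambda$. The bound in Lemma \ref{transfer} equals $\sigma^2(\Delta/\Delta_0)^\theta$, which is at most $\sigma^2+w\Delta/(2\lambda)$. Put $R=\|\Cov f(\tilde X)-\Cov f(X)\|_{\rm tr}$. Multiply \eqref{master} by $w$, add $R+w\Delta/(2\lambda)$ to both sides, and use \eqref{erm}. The result is
\[
\frac{\kappa\gamma^2}{18}\Var\big(f(X)-OS\big)+\frac w{4\sigma^2}\E|C-f(\tilde X)|^2+R+\frac{w\Delta}{2\lambda}\le\mathcal B .
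\]
This proves the last two claims. Applying \eqref{roots} along the chain $C$, $f(\tilde X)$, $f(X)$, $OS$ gives
\[
|H_C-H_{OS}|^2\le6\,\E|C-f(\tilde X)|^2+3R+6\Var\big(f(X)-OS\big)\le\frac{108\,\mathcal B}{\kappa\gamma^2}.
\]
The first claim follows from Lemma \ref{perm} and $\err(f(X))\le2\Var(f(X)-OS)+2\err(OS)$.
\end{proof}

\begin{remark}
The three bounds say that the encoder reads the true factors from new real data, that the generator obeys its code, and that the generator fits the data. The widths of the networks and the number of nuisance variables do not appear. For given weight bounds, $p$ enters the statistical error only through $\log d$.
\end{remark}

Unbounded data can be clipped to $[-b,b]^p$ and then shifted and scaled into the unit cube. Clipping is $1$-Lipschitz, so it preserves (A1). Scaling $X,S,N,\sigma,T,g$ together leaves $K_0$, $\sigma^2/w$, $L^*-L_I$ and $\err/w$ unchanged.

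\begin{corollary}\label{consistent}
Let the data, possibly unbounded, satisfy (A1)--(A3) and have a decoder with distortion $\eta$. For every $\epsilon>0$ there are $\sigma,b,V,\lambda,V_G$ such that the following holds for the clipped and scaled data. If $\epsilon_{\rm opt}\le\lambda\epsilon$ and
\[
n\ge\frac{K\log(d/\delta)}{\lambda^2\epsilon^2},\qquad m\ge\frac{KV_G^4\log(d/\delta)}{\lambda^2\epsilon^2},
\]
then $\err(f(X))\le K_0w\,(\eta/2+4\epsilon)$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
By Theorem \ref{finite}, it suffices to arrange $3k\sigma^2\le w\epsilon$ and $\epsilon_{\rm app}\le\eta/2+\epsilon$. By \eqref{truth}, we can choose $\sigma^2\le\min\{1,w,w\epsilon/(3k)\}$ so that the pair $(G^*,Q^*)$ has $L^*-L_I<\eta/2+\epsilon$. Each of the following changes can be made small enough to keep this strict inequality.

First clip at a large level $b\ge1$ and rescale. This changes $L^*-L_I$ little, because $\psi$ is Lipschitz. Next, keep $T_i^*$ on $[t,1-t]$ for a small $t>0$, extend it with slope one, and interpolate it linearly on a fine grid. The result is a strictly increasing network, close to $T_i^*$ in $L^2$, whose log-derivative is close to that of $T_i^*$ in $L^1$.

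Two-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure \cite{Hornik}. So we may replace $\psi$ by a network $g$ that is close to it in $L^2$ of the law of the noisy data. These choices fix $V$, and we set $\lambda=\lambda_0$. Finally, approximate $G^*$ in $L^2$ by network generators $G$. Since $g$ and the discriminators are Lipschitz, $L_I$ converges and $\Delta(G)/\lambda\to0$. This fixes $V_G$, on which $\lambda_0$ does not depend.
\end{proof}

\section{Conclusion}
The exact mutual information cannot distinguish a disentangled code from a scrambled one, but its lower bound with the recognition model \eqref{Q} can. The difference $L^*-L_I$ controls the distance to the true factors over all exact generators. For two-layer networks, this turns a Rademacher bound on the objective into a guarantee for the learned code.

The results concern approximate global optimizers, and they do not show that gradient training reaches one. They are informative only when the distortion is small, and they require a recognition variance that does not depend on the input. The threshold $\lambda_0$ is polynomial in $\sigma$ for fixed $k,V,w$, but its degree is large. The weight bounds in Corollary \ref{consistent} depend on the mixing and are not quantified. Improving these constants and treating categorical codes remain open.

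\end{document}
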